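# Bounded and Unbounded Optimal Controls for Semilinear Parabolic Problems with Supercritical Costs.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider control problems for semilinear parabolic equations in which an unbounded control acts, through a weight $b$, on the whole cylinder or on the whole lateral boundary. The cost on that same set grows like $\alpha|y|^m+|u|^q$, with $1<q<m$. Suppose that $\alpha$ and $b$ are continuous and positive, that the control set is asymptotically dense in $\mathbb R$, that the nonlinearity grows at most like $|y|^{m/q}$ with a small explosive part at this order, and that the remaining terms are of lower order. We prove that, in every dimension and for all $1<q<m$, optimal controls and states are bounded, there is no Lavrentiev gap, and the pointwise Pontryagin principles hold. The main tool is a Liouville theorem for the forward-backward optimality system.

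For every pair $(q,m)$ above the Sobolev threshold we also construct strictly convex problems for the heat equation which show that neither condition on the weights can be omitted. With measurable weights lying between positive constants, the optimal control can be unbounded. With continuous nonnegative weights, there can be a Lavrentiev gap and a continuum of Pontryagin extremals.

**Keywords.** Optimal control, semilinear parabolic equations, boundary controls, supercritical growth, Pontryagin's minimum principle, Liouville theorem, Lavrentiev phenomenon.

## 1 Introduction.

This paper deals with the regularity of optimal controls, and with Pontryagin's principles, for parabolic problems whose admissible states need not be bounded. A model problem is to minimize

$$\frac1m\int_Z\alpha|y-y_d|^m+\frac1q\int_Z|u|^q,\qquad 1<q<m. \tag{1}$$

Here either $Z$ is the cylinder $Q=\Omega\times]0,T[$, with $\Omega\subset\mathbb R^N$, and $y_t+Ay+f(y)=bu$ in $Q$, or $Z$ is the lateral boundary $\Sigma$ and $\partial y/\partial n_A+f(y)=bu$ on $\Sigma$.

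Raymond and Zidani [12] proved Pontryagin's principles for distributed controls in $L^q$ with $q>N/2+1$, and for boundary controls in $L^q$ with $q>N+1$, when $f'$ is bounded from below. All states are then bounded, and for (1) the minimum principle shows that optimal controls are bounded too. These conditions exclude $q=2$ for every $N\ge2$. We ask what happens for the other exponents. Are optimal controls still bounded? Does the admission of unbounded controls change the value of the problem?

Casas and Wachsmuth [3] proved boundedness for distributed controls and $q=m=2$, in every dimension, by a bootstrap through the optimality system. Such a bootstrap gains integrability only below the Sobolev threshold. It gives nothing in the *supercritical* range

$$\frac1q-\frac1m>\frac2{N+2}\quad(Z=Q),\qquad\qquad \frac1q-\frac1m>\frac1{N+1}\quad(Z=\Sigma). \tag{2}$$

For boundary controls in dimension three, this range contains $q=2$, $m>4$, and also quadratic tracking with $q<4/3$.

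The same obstacle occurs for explosive equations. In the problem of J. L. Lions [10], the equation is $y_t-\Delta y-y^3=u$, with $q=2$ and $m=6$. The potential $3y^2$ then belongs to $L^3(Q)$, which is enough for the linear $L^\infty$-theory only if $N\le3$. The results of Amann and Quittner [1] on explosive equations also involve growth restrictions depending on $N$.

Theorem 2.1 has no restriction relating the exponents to the dimension. If $\alpha$ and $b$ are continuous and positive, and $f$ satisfies a growth condition depending only on $m/q$, then all solutions are bounded and satisfy Pontryagin's principles. No convexity is required. In particular, the problem of Lions with Neumann conditions has only bounded solutions, in every dimension, when the control is cheap enough.

Theorem 2.2 shows that, throughout the range (2), this regularity fails for general weights, even for the linear heat equation. It also shows that $N/2+1$ and $N+1$ are exactly the exponents below which a cost of the form (1) can have a Lavrentiev gap.

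The difficulty is that the optimality system has no comparison principle. For $q=2$, $f=0$ and $Z=Q$, it reduces in the simplest case to $-y_{tt}+\Delta^2y+|y|^{m-2}y=0$. Generalized solutions of systems of this type were obtained by Brezis and Nirenberg [2]. For the elliptic equation $\Delta^2y+\Theta'(y)=0$ with $\Theta$ convex, the function $\Theta(y)+\frac12(\Delta y)^2$ is subharmonic. Arguments of this kind go back to Tomi [13].

In our case the state and the adjoint state evolve in opposite directions of time, so the two parts of the Hamiltonian satisfy inequalities for two different operators. We apply to each inequality a truncated Green operator of the other equation. In a flat geometry these operators commute, and the coupling terms cancel. This works equally for boundary controls and yields a Liouville theorem. We combine it with the rescaling method of Gidas and Spruck [8] and with Ekeland's principle [7]. As in [3], we use auxiliary problems with box constraints.

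One of our two examples is a counterpart, for a scalar control problem, of De Giorgi's example for elliptic systems [6]. The other uses an idea from Zhikov's work [14]: a continuous linear form on the energy space which vanishes on its regular elements. A different Lavrentiev phenomenon, between measures and $L^1$-controls for elliptic equations with singular targets, was found by Ponce and Wilmet [11]. For the corresponding regularity question in one independent variable, see [4].

Our regularity result has limits. The unbounded control and the term of order $m$ must be carried by the same set. Constraints such as $u\ge0$ are excluded, and $f$ has limited growth. Thus Theorem 2.1 does not contain the theorem of [12], which is used in its proof.

## 2 Setting of the problem. Main results.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded open set with boundary $\Gamma$ of class $C^{2,\beta}$. Let $Ay=-\sum D_i(a_{ij}(x)D_jy)$ be symmetric and uniformly elliptic, with $a_{ij}\in C^{1,\beta}(\overline\Omega)$.

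### 2.1 Notation.

The letter $Z$ stands for one of the sets $Q$ and $\Sigma=\Gamma\times]0,T[$, and $Z'$ stands for the other. Their points are written $z=(x,t)$. We put

$$(d,\nu)=(N,2)\ \text{ if } Z=Q,\qquad (d,\nu)=(N-1,1)\ \text{ if } Z=\Sigma,\qquad D=d+2=N+\nu .$$

Thus (2) reads $1/q-1/m>\nu/D$. We fix $1<q<m<\infty$ and set $\sigma=m/q-1$. Conjugate exponents are marked by a prime, and $y^{\langle\theta\rangle}=|y|^\theta\operatorname{sign}y$.

A *source* on $Q$ is a right-hand side for $y_t+Ay$. A source on $\Sigma$ is a datum for $\partial y/\partial n_A$. Let $\mathcal N$ be the Neumann heat kernel of $A$, extended by zero to negative times. The solution with source $\phi$ on $Z$, source $\psi$ on $Z'$ and initial value $w$ is

$$S(\phi,\psi,w)(x,t)=\int_Z\mathcal N(t-t',x,x')\phi\,dz'+\int_{Z'}\mathcal N(t-t',x,x')\psi\,dz'+\int_\Omega\mathcal N(t,x,x')w\,dx' .$$

For bounded data this is the usual weak solution. We denote by $S^*$ the analogous operator for $-p_t+Ap$, its third argument being the value at time $T$.

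### 2.2 State equation.

Let $y_0\in L^\infty(\Omega)$ and let $\alpha,b\in C(\overline Z)$ be strictly positive. The state equation is

$$y=S\big(bu-f(\cdot,y),\,-g(\cdot,y,v),\,y_0+w\big). \tag{3}$$

All functions below are measurable in $z$ or $x$, continuous in their other variables, and of class $C^1$ in $y$. The numbers $\varepsilon,M_0,M$ are nonnegative. The function $\omega$ is bounded on $\mathbb R^+$ and tends to zero at infinity.

(A1) - On $Z$, we have $|f(z,0)|\le M$ and
$$-\varepsilon|y|^\sigma-M\le f'_y(z,y)\le M_0|y|^\sigma+M .$$

(A2) - On $Z'$, we have $|g(z,0,v)|\le M$ and $|g'_y(z,y,v)|\le M_0$.

Solutions of (3) may blow up, so we do not suppose that a control determines a state.

### 2.3 The control problem.

The cost is

$$J(y,u,v,w)=\int_Z\big(F(z,y)+h(z,u)\big)dz+\int_{Z'}G(z,y,v)\,dz+\int_\Omega\ell(x,y(T),w)\,dx .$$

(A3) - We have $|F(z,0)|\le M$ and
$$|F'_y(z,y)-\alpha(z)y^{\langle m-1\rangle}|\le\omega(|y|)(1+|y|)^{m-1}.$$

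(A4) - The function $h$ is locally Lipschitz in $u$, uniformly in $z$. The set $K_U\subset\mathbb R$ is closed, and for all $u\in\mathbb R$,
$$\Big|h(z,u)-\frac{|u|^q}q\Big|\le\omega(|u|)(1+|u|)^q,\qquad \operatorname{dist}(u,K_U)\le\omega(|u|)(1+|u|).$$

(A5) - The sets $K_V,K_W\subset\mathbb R$ are nonempty and compact. The functions $G$ and $\ell$ are at least $-M$, and their values at $y=0$ are at most $M$. Moreover $|G'_y|$ and $|\ell'_y|$ are at most $M(1+|y|^{q-1})$.

For example, one may take $K_U=\mathbb R$ or $K_U=\mathbb Z$, and $F=\alpha|y-y_d|^m/m$ with $y_d\in L^\infty(Z)$.

A process $(y,u,v,w)$ is *admissible* if $u\in L^q(Z)$, $y\in L^m(Z)\cap L^q(Z')$, equation (3) holds, and the measurable controls $u,v,w$ take their values in $K_U,K_V,K_W$. We consider

$$(P)\qquad \inf\{J(y,u,v,w)\mid (y,u,v,w)\text{ is admissible}\}.$$

### 2.4 Boundedness and Pontryagin principles.

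**Theorem 2.1** *There exists $\varepsilon_0>0$, depending only on $\Omega,A,T,Z,q,m,\alpha,b$ and $M_0$, with the following property. If (A1)-(A5) hold with $\varepsilon\le\varepsilon_0$, then there is a constant $C_*$ such that:*

*a) The value of $(P)$ is finite. It equals the infimum over the admissible processes with $|y|\le C_*$ and $|u|\le C_*$.*

*b) Every solution $(\bar y,\bar u,\bar v,\bar w)$ of $(P)$ satisfies $|\bar y|\le C_*$ and $|\bar u|\le C_*$. The equation*

$$\bar p=S^*\big(F'_y(\bar y)-f'_y(\bar y)\bar p,\ G'_y(\bar y,\bar v)-g'_y(\bar y,\bar v)\bar p,\ \ell'_y(\bar y(T),\bar w)\big) \tag{4}$$

*has a unique bounded solution, and almost everywhere on $Z$, $Z'$ and $\Omega$ respectively,*

$$\begin{aligned}
&\bar u(z)\ \text{ minimizes }\ u\mapsto h(z,u)+b(z)\bar p(z)u&&\text{on }K_U,\\
&\bar v(z)\ \text{ minimizes }\ v\mapsto G(z,\bar y(z),v)-\bar p(z)g(z,\bar y(z),v)&&\text{on }K_V,\\
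&\bar w(x)\ \text{ minimizes }\ w\mapsto \ell(x,\bar y(x,T),w)+\bar p(x,0)w&&\text{on }K_W .
\end{aligned}\tag{5}$$

*c) If $K_U=\mathbb R$, $h$ is convex in $u$, and $K_V,K_W$ are singletons, then $(P)$ has a solution.*

**Remark 2.1.** If $|f'_y|=o(|y|^\sigma)$, then (A1) holds for every $\varepsilon>0$ with a suitable $M$. Thus $f=-y^{\langle s\rangle}$ is covered without any smallness when $1\le s<m/q$.

The problem of Lions is the limit case. Consider $y_t-\Delta y-y^3=u$ with Neumann conditions, and the cost $\frac16\int_Q|y-y_d|^6+\frac\kappa2\int_Qu^2$. Dividing $y$ and $u$ by $\kappa^{1/4}$ gives $\alpha=b=1$ and $\varepsilon=3\kappa^{1/2}$. Hence the theorem applies for $0<\kappa\le\kappa_0(\Omega,T)$, in every dimension and for all bounded $y_0,y_d$. We do not know whether this restriction on $\kappa$ is necessary.

### 2.5 Unbounded optimal controls.

Now let $A=-\Delta$. If $Z=Q$, suppose that $0\in\Omega$. If $Z=\Sigma$, suppose that $\Omega$ coincides with $\{x_N>0\}$ near $0$. For bounded functions $\alpha\ge0$, $b\ge0$, $y_d$ and $c$, consider

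$$J_0(u)=\frac1m\int_Z\alpha|y_u-y_d|^m+\int_Z\Big(\frac{|u|^q}q+cu\Big),\qquad y_u=S(bu,0,0).$$

This functional, with values in $\mathbb R\cup\{+\infty\}$, is strictly convex on its domain, coercive and lower semicontinuous on $L^q(Z)$. It therefore has a unique minimizer.

**Theorem 2.2** *Suppose that (2) holds.*

*a) For every $\eta>0$ there exist continuous weights $\alpha,b\ge0$ and a smooth target $y_d$ such that, with $c=0$,*

$$\min_{L^q(Z)}J_0\le\eta,\qquad \inf_{L^\tau(Z)}J_0\ge\frac1\eta\quad\text{for all }\ \frac D\nu<\tau\le\infty .$$

*If $\eta<1$, there is moreover a continuum of controls of finite cost which satisfy Pontryagin's principle*

$$u^{\langle q-1\rangle}+bp=0,\qquad p=S^*\big(\alpha(y_u-y_d)^{\langle m-1\rangle},0,0\big). \tag{6}$$

*b) There exist measurable weights $\alpha,b$ lying between two positive constants, and $y_d,c\in L^\infty(Z)$, for which the minimizer of $J_0$ is unbounded.*

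**Remark 2.2.** The range of exponents in a) is optimal. Indeed $\mathcal N(t,x,x')\le C(|x-x'|+|t|^{1/2})^{-N}$. If (2) fails, the parabolic Hardy-Littlewood-Sobolev inequality shows that $J_0$ is continuous on $L^q(Z)$, so there is no gap. Moreover, (2) holds for some $m$ if and only if $q<D/\nu$. This number is $N/2+1$ for $Z=Q$ and $N+1$ for $Z=\Sigma$.

## 3 Estimates for the Hamiltonian system.

### 3.1 Preliminary results.

**Lemma 3.1** *Let $1\le\tau\le\infty$. Let $\phi(z,y)$ and $\psi(z,y)$ be uniformly Lipschitz in $y$, and suppose that $\phi(\cdot,0)$, $\psi(\cdot,0)$ and $w$ belong to $L^\tau$. Then $y=S(\phi(\cdot,y),\psi(\cdot,y),w)$ has a unique solution in $L^\tau(Q)\cap L^\tau(\Sigma)$, and*

$$\|y\|_{\tau,Q}+\|y\|_{\tau,\Sigma}+\|y(T)\|_{\tau,\Omega}\le C\big(\|\phi(\cdot,0)\|_\tau+\|\psi(\cdot,0)\|_\tau+\|w\|_\tau\big).$$

*If $\tau>N+1$, then $\|y\|_\infty\le C(\|\phi(\cdot,0)\|_\tau+\|\psi(\cdot,0)\|_\tau+\|w\|_\infty)$. The constants depend on $\phi,\psi$ only through their Lipschitz constants.*

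**Proof of Lemma 3.1.** The kernel $\mathcal N$ is nonnegative and symmetric, it has mass one on $\Omega$, and it satisfies $\mathcal N\le Ct^{-N/2}e^{-|x-x'|^2/Ct}$ for $t\le T$ (see [5]). Hence $\int_\Gamma\mathcal N\,dx'\le Ct^{-1/2}$, and Schur's test gives the $L^\tau$-bounds for $S$. With the weight $e^{-\theta t}$ and $\theta$ large, the same test shows that the equation is a fixed point equation for a contraction. If $\tau>N+1$, Hölder's inequality bounds $S(\phi(\cdot,0),\psi(\cdot,0),w)$ in $L^\infty$. We subtract this function from $y$ and apply the case $\tau=\infty$. □

We shall use two published results in the following forms.

*Pontryagin's principles* ([12], Theorem 2.1). Consider a problem of the form $(P)$ in which the three control sets are compact, and $f(\cdot,0)$, $g(\cdot,0,\cdot)$, $f'_y$, $g'_y$ are bounded. Suppose that, uniformly in the controls, the cost integrands at $y=0$ are dominated by integrable functions, and their $y$-derivatives are bounded for bounded $y$. Then every solution satisfies (4) and (5). (The datum $y_0$ is removed by subtracting $S(0,0,y_0)$ from the state.)

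*Ekeland's principle* [7]. Let $\mathcal J$ be continuous and bounded from below on a complete metric space $(X,\mathrm d)$, and let $c\in X$. Then some $\tilde c\in X$ satisfies $\mathcal J(\tilde c)+\mathrm d(\tilde c,c)\le\mathcal J(c)$ and minimizes $\mathcal J+\mathrm d(\cdot,\tilde c)$.

### 3.2 A Liouville theorem.

Let $I$ be one of the intervals $\mathbb R$, $]t_0,\infty[$, $]-\infty,t_0[$, and put $Z_\infty=\mathbb R^d\times I$. If $\nu=2$, set $Q_\infty=Z_\infty$ and consider

$$y_t-\Delta y=\phi,\qquad -p_t-\Delta p=\phi^*\qquad\text{in }Q_\infty. \tag{7}$$

If $\nu=1$, set $Q_\infty=\{x_N>0\}\times I$ and consider

$$y_t-\Delta y=-p_t-\Delta p=0\ \text{ in }Q_\infty,\qquad -D_Ny=\phi,\quad -D_Np=\phi^*\ \text{ on }Z_\infty. \tag{8}$$

Solutions are understood in the weak sense. They are continuous, with locally square integrable gradients, on $\overline Q_\infty$. We require $y(t_0)=0$ if $I=]t_0,\infty[$, and $p(t_0)=0$ if $I=]-\infty,t_0[$.

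**Theorem 3.1** *Let $\Theta\in C^1(\mathbb R)$ be convex with $\Theta(0)=\Theta'(0)=0$, and let $\Pi(p)=b_0|p|^{q'}$ with $b_0>0$. Let $(y,p)$ be a bounded solution of (7) or (8), where*

$$\phi=-\Pi'(p)-c_1y,\qquad \phi^*=\Theta'(y)-c_2p,$$

*and $c_1,c_2\in L^\infty(Z_\infty)$ are nonnegative. Suppose that*

$$|y|^m+\big((c_1+c_2)|y|\big)^q\le C\,y\Theta'(y)\qquad\text{on }Z_\infty. \tag{9}$$

*Then $y=p=0$.*

**Proof of Theorem 3.1.** Functions on $Z_\infty$ are extended by zero to $\mathbb R^d\times\mathbb R$.

a) *Integral equations.* Let $\Phi$ be the Gauss kernel of $\mathbb R^N$. For $s>0$, define a probability measure on $\mathbb R^d\times\mathbb R$ by

$$\pi_s=\Phi(x,s)\,dx\otimes\delta_s(dt)\quad(\nu=2),\qquad\quad \pi_s=\frac st\,\Phi((x,s),t)\,1_{t>0}\,dx\,dt\quad(\nu=1).$$

The second measure is the caloric Poisson kernel of the half-space. In both cases $(\pi_s)$ is a convolution semigroup. We put $V_s=\int_0^s\pi_\theta\,d\theta$ and identify measures with convolution operators. A star denotes reflection in time. All these operators commute.

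On $Z_\infty$ we have

$$y-\pi_sy=V_s\phi,\qquad p-\pi_s^*p=V_s^*\phi^*. \tag{10}$$

For $\nu=2$ this is Duhamel's formula.

Let $\nu=1$. If $I=]t_0,\infty[$, then $y$ remains a solution after extension by zero, so we may suppose that it is defined for all early times. A bounded ancient caloric function in the half-space, continuous up to the boundary, is the Poisson integral of its boundary values. This follows from odd reflection and the classical Liouville theorem. Hence $y(\cdot,x_N)=\pi_{x_N}y$. After mollification in the tangential variables and in time, $D_N^2y$ and $D_Ny$ are bounded, and the same fact applies to $D_Ny$. Removing the mollification gives $-D_Ny(\cdot,x_N)=\pi_{x_N}\phi$. Integration in $x_N$ gives (10). The argument for $p$ is symmetric.

Fix $\rho>0$ and put $R=\rho^{1/\nu}$. For $\zeta\ge0$, let $[\zeta]$ be the supremum of the means of $\zeta$ over all translates of the cylinder $\{|x|<R,\ |t|<R^2\}$. In this proof we write $\|\zeta\|_\tau=[|\zeta|^\tau]^{1/\tau}$. These norms are invariant under translations, so a convolution operator has norm at most the total variation of its measure. Set

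$$E=y\Theta'(y)+p\Pi'(p),\qquad \mathcal D=c_1y\Theta'(y)+c_2p\Pi'(p),\qquad e=e(\rho)=[E]<\infty.$$

The constants below do not depend on $\rho$. By (9),

$$\|y\|_q\le Ce^{1/m},\qquad \|p\|_{q'}\le Ce^{1/q'},\qquad\|\phi\|_q\le Ce^{1/q}. \tag{11}$$

b) *Cancellation of the coupling terms.* Write $\Theta,\Pi$ for $\Theta(y),\Pi(p)$. Jensen's inequality, convexity and (10) give

$$\Theta-\pi_s\Theta\le\Theta'(y)(y-\pi_sy)=\Theta'(y)V_s\phi .$$

This also holds outside $Z_\infty$, where $\Theta=\Theta'(y)=0$. Apply $V_\rho/s$ and use the identity $V_\rho(1-\pi_s)=V_s(1-\pi_\rho)$. As $s\to0$, the measures $V_s/s$ form an approximate identity. We can thus pass to the limit, boundedly and in $L^1_{loc}$. Treating $p$ in the same way, we get almost everywhere

$$\Theta-\pi_\rho\Theta\le V_\rho\big(\Theta'(y)\phi\big),\qquad \Pi-\pi^*_\rho\Pi\le V^*_\rho\big(\Pi'(p)\phi^*\big).$$

Apply $V_\rho^*$ to the first inequality and $V_\rho$ to the second, and add. Since $\Theta'(y)\phi+\Pi'(p)\phi^*=-\mathcal D$, we obtain

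$$V_\rho^*\Theta+V_\rho\Pi+V_\rho V_\rho^*\mathcal D\le V_\rho^*\pi_\rho\Theta+V_\rho\pi_\rho^*\Pi .$$

For $\zeta\ge0$ we have $V^*_\rho\pi_\rho\zeta\le C\rho[\zeta]$. By scaling it suffices to check this for $\rho=1$. If $\nu=2$, the measure $V_1^*\pi_1$ has density $\Phi(x,2-t)1_{0<t<1}$. If $\nu=1$, the density of $\pi_1$ is at most $C(1+|x|^2+|t|)^{-(N+2)/2}$, and $V_1^*$ has mass one. In both cases the suprema of the density over the unit cubes of a lattice are summable, which proves the bound. The same bound holds for $V_\rho\pi_\rho^*$.

Since $0\le\Theta+\Pi\le E$, it follows that

$$V_\rho^*\Theta+V_\rho\Pi+V_\rho V_\rho^*\mathcal D\le C\rho\,e(\rho). \tag{12}$$

The density of $V_1V_1^*$ is bounded from below near the origin. By scaling and a finite covering, (12) therefore also gives

$$[\mathcal D]\le Ce/\rho. \tag{13}$$

c) *Decay of $e(\rho)$.* Fix a translate of the cylinder. Let $\chi\ge0$ be a cut-off function equal to one on it and supported in the doubled cylinder, with $|\nabla\chi|\le C/R$ and $|\chi_t|+|\Delta\chi|\le C/R^2$. If $\nu=1$, multiply $\chi$ by a similar function of $x_N$, equal to one on $[0,R]$ and to zero beyond $2R$.

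Test the equation of $p$ with $\chi y$ and that of $y$ with $\chi p$. The product $yp$ vanishes at a finite endpoint of $I$, so

$$\int_{Z_\infty}\chi\big(E+(c_1-c_2)yp\big)=\int_{Z_\infty}\chi(y\phi^*-p\phi)=\int_{Q_\infty}p\,\big(y(\chi_t-\Delta\chi)-2\nabla\chi\cdot\nabla y\big). \tag{14}$$

If $\nu=2$, the total variation of $\nabla\pi_\theta$ is $C\theta^{-1/2}$. Thus (10) gives

$$\|\nabla y\|_q\le C\big(s^{-1/2}\|y\|_q+s^{1/2}\|\phi\|_q\big).$$

If $\nu=1$, we have $y(\cdot,x_N)=\pi_{x_N+s}y+\int_0^s\pi_{x_N+\theta}\phi\,d\theta$. The derivatives of $\pi_\theta$ in $x$ and in $\theta$ have total variation $C/\theta$. Hence

$$\|\nabla y(\cdot,x_N)\|_q\le C\big(s^{-1}\|y\|_q+(s/x_N)^{1/2}\|\phi\|_q\big).$$

In this case we also have $\|y(\cdot,x_N)\|_q\le\|y\|_q$ and $\|p(\cdot,x_N)\|_{q'}\le\|p\|_{q'}$.

Take $s=\delta\rho$ with $0<\delta<1$. In both cases (14) and (11) yield

$$e\le C\delta^{1/2}e+\frac C{\delta\rho}\,e^{1/m+1/q'}+C\big[(c_1+c_2)|yp|\big]. \tag{15}$$

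We claim that, for $L>0$ and $i=1,2$,

$$c_i|yp|\le\frac L\rho|yp|+\delta E+C_\delta\frac\rho L\,\mathcal D .$$

This is clear where $c_i\le L/\rho$. Elsewhere, (9) gives $c_i|yp|\le C(y\Theta'(y))^{1/q}(p\Pi'(p))^{1/q'}$. We apply Young's inequality, putting the large constant on the factor which is multiplied by $c_i$ in $\mathcal D$. This proves the claim.

Insert the claim in (15) and use (13). Choose first $\delta$ small and then $L$ large. We get $e\le C\rho^{-1}e^{1/m+1/q'}$, that is,

$$e(\rho)\le C\rho^{-qm/(m-q)} .$$

Since $qm/(m-q)>1$, the right-hand side of (12) tends to zero as $\rho\to\infty$. Its left-hand side is nonnegative and nondecreasing in $\rho$. Hence $\Theta(y)=\Pi(p)=0$. It follows that $p=0$ and $\Theta'(y)=0$ on $Z_\infty$, and $y=0$ there by (9). If $\nu=1$, the Poisson formula extends this to $Q_\infty$. □

### 3.3 A perturbed system in the cylinder.

For $0<\kappa\le1$, put $\theta_\kappa(y)=\min(1,|y|/\kappa)$.

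**Proposition 3.1** *Let $B\ge1$. There exists $\varepsilon_1\in]0,1[$, depending only on $B$ and on $\Omega,A,T,Z,q,m,\alpha,b,M_0$, with the following property. Let $\lambda\ge1/\varepsilon_1$ and $0<\kappa\le1$. Let*

$$y=S(\lambda\phi,\psi,y^0),\qquad p=S^*(\lambda\phi^*,\psi^*,p^T),$$

*where $|y|,|p|\le B$, $\ |\psi|,|\psi^*|\le\varepsilon_1\lambda^{1/2}$ and $|y^0|,|p^T|\le\varepsilon_1$. Suppose that, on $Z$,*

$$\big|\phi+b^{q'}p^{\langle q'-1\rangle}+c_1y\big|\le\varepsilon_1,\qquad \big|\phi^*-\alpha\,\theta_\kappa(y)^{m-q}y^{\langle q-1\rangle}+c_2p\big|\le\varepsilon_1,$$

*with measurable $c_i$ satisfying $0\le c_i\le M_0\theta_\kappa(y)^\sigma$. Then $|y|\le\frac12$ and $|p|\le\frac12$ on $Z$.*

**Proof of Proposition 3.1.** Otherwise there are such pairs $(y_n,p_n)$ for a sequence of parameters $\varepsilon_{1,n}\to0$, and points $(x_n,t_n)\in Z$ at which $\max(|y_n|,|p_n|)>\frac12$. We pass to subsequences freely.

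The functions $S(0,0,y_n^0)$ and $S^*(0,0,p_n^T)$ tend to zero uniformly. We subtract them from $y_n$ and $p_n$, which does not affect the limits below.

Put $\delta_n=\lambda_n^{-1/\nu}$. If $\operatorname{dist}(x_n,\Gamma)/\delta_n$ is bounded, as is the case when $Z=\Sigma$, flatten $\Gamma$ near $\lim x_n$ by a change of variables with Jacobian one. Then dilate space by $\delta_n^{-1}$ and time by $\delta_n^{-2}$ about $(x_n,t_n)$. The sources on $Z$ become $\phi_n,\phi_n^*$, which are uniformly bounded. The sources on $Z'$ tend to zero uniformly. The coefficients of $A$, the surface element, $\alpha$ and $b$ converge locally uniformly to constants.

The spatial domains tend to $\mathbb R^N$ or to a half-space. The time intervals tend to an interval $I$ as in Section 3.2. After bounded translations, we may suppose that the flat boundary and the finite endpoint of $I$, if present, are fixed.

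A bounded source $\psi$ on $\{x_N=0\}$ acts on a test function $\zeta$ as $-\int_{x_N>0}\psi D_N\zeta$. Reflect $y_n$ evenly and extend it by zero before the initial time. It then solves a uniformly parabolic equation in divergence form, whose right-hand side is a bounded function plus the divergence of a bounded field. The interior Hölder estimate ([9], Chapter III, Theorem 10.1) and the energy inequality give uniform local bounds for $y_n$ in a Hölder norm and for $\nabla y_n$ in $L^2$. These bounds hold up to both ends of the time interval. The same is true of $p_n$.

Hence $(y_n,p_n)$ converges locally uniformly to a bounded pair $(y,p)\ne(0,0)$, and the gradients converge weakly in $L^2_{loc}$. The coefficients $c_{i,n}$ converge weakly star to some $c_i\ge0$. The functions $\theta_{\kappa_n}(y)^{m-q}y^{\langle q-1\rangle}$ converge locally uniformly, also if $\kappa_n\to0$, to a continuous nondecreasing function $\gamma(y)$. Since $q\sigma=m-q$, the limits satisfy

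$$|y|^m\le B^{m-q}\,y\gamma(y),\qquad (c_i|y|)^q\le M_0^q\,y\gamma(y).$$

We can pass to the limit in the weak formulations. A linear change of variables turns the limit operator into $-\Delta$ and its conormal derivative into a positive multiple of the normal derivative.

If $Z=\Sigma$, we obtain (8). If $Z=Q$, we obtain (7), after an even reflection when the limit domain is a half-space. In both cases Theorem 3.1 applies, with $\Theta'$ a positive multiple of $\gamma$. Thus $y=p=0$, a contradiction. □

## 4 Proof of Theorem 2.1.

We take $B=2e^{M_0T}$ in Proposition 3.1 and set $\varepsilon_0=\varepsilon_1/2$.

### 4.1 Truncated problems.

Let $T_k$ be the projection onto $[-k,k]$. Define $f_k$ and $F_k$ by $f_k(z,0)=f(z,0)$, $F_k(z,0)=F(z,0)$ and

$$f_k'(z,y)=f'_y(z,T_ky),\qquad F_k'(z,y)=F'_y(z,T_ky)\max(1,|y|/k)^{q-1}.$$

These functions coincide with $f$ and $F$ for $|y|\le k$. For $\Lambda\ge0$, put $h_\Lambda=h+\Lambda\operatorname{dist}(\cdot,K_U)$.

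Problem $(P_k)$ is obtained from $(P)$ by replacing $f,F,h,K_U$ with $f_k,F_k,h_\Lambda,\mathbb R$, and by taking states in $L^q$. By Lemma 3.1, every control $c=(u,v,w)$ with $u\in L^q(Z)$ has a unique state. We write $J_k(c)$ for its cost.

Apply Lemma 3.1 to the difference of two states. Since all cost integrands have growth of order $q$, we see that $J_k$ is continuous for the convergence of controls in $L^q\times L^1\times L^1$. For large $k$, the function $F_k$ is bounded from below by (A3). Then $J_k(c)\ge\frac1{2q}\|u\|_q^q-C$.

Fix $u_0\in K_U$. For real $u,\xi$ we consider the inequality

$$h_\Lambda(z,u)+\xi u\le h_\Lambda(z,u')+\xi u'+|u'-u|. \tag{16}$$

**Lemma 4.1** *The following assertions hold with constants independent of $z$, $n$ and $\Lambda$.*

*a) If $n\ge|u_0|$ and (16) holds for $|u'|\le n$, then $|u|\le C(1+|\xi|^{q'-1})$. If also $n\ge C'(1+|\xi|^{q'-1})$, then (16) holds for all $u'\in\mathbb R$.*

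*b) If (16) holds for all $u'$, then $|u+\xi^{\langle q'-1\rangle}|\le\eta|\xi|^{q'-1}+C_\eta$ for every $\eta>0$.*

**Proof of Lemma 4.1.** We have $h_\Lambda\ge h\ge\frac1{2q}|u|^q-C$, and $h_\Lambda=h$ on $K_U$. The choice $u'=u_0$ gives the first bound. If $|u'|\ge C'(1+|\xi|^{q'-1})$ with $C'$ large, the right-hand side of (16) exceeds its value at $u_0$. This proves a).

For b), it suffices by a) to consider $|\xi|\to\infty$. Write $u=|\xi|^{q'-1}\hat u$, so that $\hat u$ is bounded. Take for $u'$ a point of $K_U$ nearest to $-\xi^{\langle q'-1\rangle}$. Dividing (16) by $|\xi|^{q'}$ and using (A4), we get

$$\frac{|\hat u|^q}q+\hat u\operatorname{sign}\xi\le-\frac1{q'}+o(1).$$

The left-hand side attains its minimum $-1/q'$ only at $\hat u=-\operatorname{sign}\xi$. Hence $\hat u+\operatorname{sign}\xi\to0$, uniformly in $z$ and $\Lambda$. □

### 4.2 An estimate independent of the truncation.

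Let $y$ be the state in $(P_k)$ of a bounded control $(u,v,w)$. Let $p$ solve

$$p=S^*\big(F_k'(y)+r-f_k'(y)p,\ G'_y(y,v)-g'_y(y,v)p,\ \ell'_y(y(T),w)\big) \tag{17}$$

for some measurable $r$ with $|r|\le1$. Both $y$ and $p$ are bounded. We call $(y,u,p)$ an *approximate extremal* if, for almost every $z\in Z$, inequality (16) holds with $u=u(z)$ and $\xi=b(z)p(z)$ for all $u'\in\mathbb R$.

**Proposition 4.1** *There exist $k_0$ and $C_1$ such that, for all $k\ge k_0$ and $\Lambda\ge0$, every approximate extremal satisfies $|y|\le k_0$ and $|u|+|p|\le C_1$ on $Z$.*

**Proof of Proposition 4.1.** For $Y\ge0$, put

$$\lambda=\min(Y,k)^\sigma,\qquad P=(\lambda Y)^{q-1}.$$

Then $P$ is a continuous increasing function of $Y$. Choose the smallest $Y$ such that $|y|\le Y$ and $|p|\le P$ on $Z$. Suppose that $Y\ge k_0$, and set

$$\hat y=y/Y,\qquad\hat p=p/P,\qquad\kappa=\min(1,k/Y).$$

By minimality, $\sup_Z\max(|\hat y|,|\hat p|)=1$. We show that Proposition 3.1 applies to $(\hat y,\hat p)$ if $k_0$ is large. Below, $o(1)$ denotes quantities which tend to zero as $k_0\to\infty$, uniformly in $k$, $\Lambda$ and the extremal.

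a) The initial value of $\hat y$ is $o(1)$, and $Y^{q-1}/P=\lambda^{1-q}=o(1)$. If $Z=Q$, then $|\hat y|,|\hat p|\le1$ everywhere. If $Z=\Sigma$, the maximum principle in $Q$, with (A2) and (A5), gives first $|\hat y|\le e^{M_0T}(1+o(1))$ and then the same bound for $\hat p$. Thus $|\hat y|,|\hat p|\le B$.

It follows that the terminal value of $\hat p$ is $o(1)$. The sources of $\hat y$ and $\hat p$ on $Z'$ are at most $M_0B+o(1)$, which is less than $\varepsilon_1\lambda^{1/2}$ for large $k_0$.

b) The sources of $\hat y$ and $\hat p$ on $Z$ are $\lambda\phi$ and $\lambda\phi^*$, where

$$\phi=\frac{bu-f(z,0)}{\lambda Y}-\frac{m_1}\lambda\,\hat y,\qquad \phi^*=\frac{F_k'(y)+r}{\lambda P}-\frac{m_2}\lambda\,\hat p,$$

with $m_1=\int_0^1f_k'(\theta y)\,d\theta$ and $m_2=f_k'(y)$.

We have $\min(|y|,k)^\sigma=\lambda\theta_\kappa(\hat y)^\sigma$. Let $c_i$ be the projection of $m_i/\lambda$ onto $[0,M_0\theta_\kappa(\hat y)^\sigma]$. By (A1),

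$$|m_i/\lambda-c_i|\le\varepsilon_0+M/\lambda .$$

Since $P^{q'-1}=\lambda Y$, Lemma 4.1 b) gives

$$\frac{bu}{\lambda Y}=-b^{q'}\hat p^{\langle q'-1\rangle}+o(1).$$

Put $Y_k=\min(Y,k)$, so that $\lambda P=Y_k^{m-1}(Y/Y_k)^{q-1}$. By (A3),

$$\Big|\frac{F'_k(y)}{\lambda P}-\alpha\,\theta_\kappa(\hat y)^{m-q}\hat y^{\langle q-1\rangle}\Big|\le Y_k^{1-m}\sup_{0\le s\le Y_k}\omega(s)(1+s)^{m-1}=o(1).$$

The two errors in Proposition 3.1 are therefore at most $\varepsilon_0+o(1)\le\varepsilon_1$. We conclude that $|\hat y|,|\hat p|\le\frac12$ on $Z$, a contradiction.

Thus $Y<k_0$, and $|p|\le k_0^{m/q'}$ on $Z$. Lemma 4.1 a) then bounds $u$. □

We enlarge $k_0$ so that $J_k$ is coercive for $k\ge k_0$, and we now fix $\Lambda$. For an approximate extremal, take for $u'$ in (16) a point of $K_U$ nearest to $u(z)$. Then $|u'|\le2C_1+|u_0|$, and the local Lipschitz property of $h$ gives

$$\Lambda\operatorname{dist}(u,K_U)\le C_2\operatorname{dist}(u,K_U),$$

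with $C_2$ independent of $k$ and $\Lambda$. We take $\Lambda=C_2+1$.

With this choice, *every approximate extremal defines an admissible process of $(P)$, on which $J_k=J$.* By Lemma 3.1, its state is also bounded on $Z'$, by a constant independent of $k$.

### 4.3 Approximation by bounded processes.

Put $\varpi(s)=\sqrt{1+s^2}-1$.

**Proposition 4.2** *Let $k\ge k_0$ and $\eta>0$. Let $c=(u,v,w)$ be a control for $(P_k)$, with state $y$. Then there is an admissible process $(\tilde y,\tilde u,\tilde v,\tilde w)$ of $(P)$ with $|\tilde y|\le k_0$ and $|\tilde u|\le C_1$ on $Z$, such that*

$$J(\tilde y,\tilde u,\tilde v,\tilde w)+\int_Z\big(|\tilde u-u|+\varpi(\tilde y-y)\big)\le J_k(c)+\eta. \tag{18}$$

**Proof of Proposition 4.2.** For a control $c'$ with state $y'$, put $\mathcal J(c')=J_k(c')+\int_Z\varpi(y'-y)$. Let $X_n$ be the set of controls with $|u'|\le n$. It is complete for the $L^1$-distance $\mathrm d$, and $\mathcal J$ is continuous on it. The controls $c_n=(T_nu,v,w)$ satisfy $\mathcal J(c_n)\to J_k(c)$ and $\mathrm d(c_n,c)\to0$.

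By Ekeland's principle, some $\tilde c=(\tilde u,\tilde v,\tilde w)\in X_n$ satisfies

$$\mathcal J(\tilde c)+\mathrm d(\tilde c,c_n)\le\mathcal J(c_n) \tag{19}$$

and minimizes $\mathcal J+\mathrm d(\cdot,\tilde c)$ on $X_n$. The theorem of [12] applies to this problem. Its adjoint state $\tilde p$ solves (17) with $r=\varpi'(\tilde y-y)$. The minimum principle on $Z$ is (16), with $\xi=b\tilde p$ and $|u'|\le n$.

By (19) and coercivity, $\|\tilde u\|_q$ is bounded independently of $n$. Take a finite $\tau>\max(q,N+1)$. Lemma 3.1, interpolation and Lemma 4.1 a) give

$$\|\tilde y\|_\infty\le C\big(1+\|\tilde u\|_\infty^{1-q/\tau}\big),\qquad \|\tilde p\|_\infty\le C\big(1+\|\tilde y\|_\infty^{q-1}\big),\qquad \|\tilde u\|_\infty\le C\big(1+\|\tilde p\|_\infty^{q'-1}\big).$$

Here $C$ may depend on $k$ and $c$, but not on $n$. Since $(q-1)(q'-1)=1$, the three norms are bounded independently of $n$.

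For large $n$, Lemma 4.1 a) shows that $(\tilde y,\tilde u,\tilde p)$ is an approximate extremal. The conclusion follows from Section 4.2 and (19). □

### 4.4 End of the proof.

Proposition 4.2 shows that admissible processes exist. Let $(y,u,v,w)$ be any one of them, and put

$$u_k=u+\frac{f_k(y)-f(y)}b .$$

Then $y$ is the state of $(u_k,v,w)$ in $(P_k)$. Uniformly in $k$, we have $|f_k(y)|^q+|F_k(y)|\le C(1+|y|^m)$. Dominated convergence gives $u_k\to u$ in $L^q(Z)$ and $J_k(u_k,v,w)\to J(y,u,v,w)$.

Hence, for every $\eta>0$, there is a uniformly bounded admissible process as in Proposition 4.2 with

$$J(\tilde y,\tilde u,\tilde v,\tilde w)+\int_Z\big(|\tilde u-u|+\varpi(\tilde y-y)\big)\le J(y,u,v,w)+\eta .$$

This proves a).

Apply this to a solution of $(P)$. The integral is then at most $\eta$. Letting $\eta\to0$, we get $|\bar y|\le k_0$ and $|\bar u|\le C_1$ on $Z$. Lemma 3.1 bounds $\bar y$ on $Z'$.

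Now take $k=k_0$. By (18), we have $J_k(c)\ge\inf(P)=J_k(\bar u,\bar v,\bar w)$ for every control $c$. So, for every $n\ge C_1$, our process solves $(P_k)$ under the additional constraint $u\in K_U\cap[-n,n]$. The theorem of [12] gives (4) and (5), with this set in place of $K_U$. The adjoint state does not depend on $n$. Letting $n\to\infty$ through the integers proves b).

For c), take a minimizing sequence bounded by $C_*$. Along a subsequence, the controls and the sources in (3) converge weakly star. By the formula defining $S$, the states converge pointwise and boundedly. The limit is admissible, and it is optimal by the convexity of $h$. □

## 5 Proof of Theorem 2.2.

Both examples use a sequence of actuators and sensors which alternate in time and accumulate at one point. In the first example, each actuator cancels the state at the next sensor, at the price of a larger state at smaller scales.

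### 5.1 A self-similar configuration.

We translate time so that the time interval is $]-T/2,T/2[$. A small ball $U\subset Z$ about the origin is then a subset of $\mathbb R^d\times\mathbb R$. Put $|z|=|x|+|t|^{1/2}$ and $r\cdot z=(rx,r^2t)$.

In this section $\Phi$ denotes the Gauss kernel if $Z=Q$, and twice its restriction to $\{x_N=0\}$ if $Z=\Sigma$. It vanishes for $t\le0$, it is smooth away from the origin, and $\Phi(r\cdot z)=r^{-N}\Phi(z)$.

For $z,z'\in U$, the difference $\mathcal N(t-t',x,x')-\Phi(z-z')$ is bounded. Indeed, as a function of $(x,t)$ on the cylinder, it solves the heat equation with zero initial value and uniformly bounded Neumann data.

Condition (2) means that $D/m+D/q'<N$. We can therefore choose $a>0$ so that, with $D_a=(1+a)D$, the number $\epsilon$ defined by

$$2\epsilon=N-\frac{D_a}m-\frac{D_a}{q'}$$

satisfies $0<2\epsilon<\min(a,D/m)$. Put

$$s=\frac{D_a}m+\epsilon=N-\frac{D_a}{q'}-\epsilon,\qquad s_1=\frac{\nu q}{m-q},\qquad s_2=(s_1+\nu)(q-1).$$

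Then $s_1(m-1)=s_2+\nu$. By (2), we have $s_1m=s_2q'=s_1+s_2+\nu<D$. Consequently $0<s_1<s<N-s_2<N$.

For $0<r<\frac12$, $\xi\in\mathbb R^d$ and $i,j\in\mathbb Z$, put

$$z_i=r^i\cdot(0,-1),\qquad z_j'=r^j\cdot(\xi,-\tfrac12),\qquad k_l=\Phi(z_l'-z_0),\qquad\mathcal G(\zeta)=\sum_{l\ge0}k_l(-\zeta)^l .$$

Then $\Phi(z'_j-z_i)=r^{-iN}k_{j-i}$ for $j\ge i$, and $\Phi(z_j'-z_i)=0$ for $j<i$.

**Lemma 5.1** *One can choose $r$ and $\xi$ so that $\mathcal G(r^s)=0$ and $\mathcal G'<0$ on $[0,r^{s_1}]$.*

**Proof of Lemma 5.1.** We have $k_l=\Phi(r^l\xi,1-r^{2l}/2)$. For $|\xi|\le r^{-1/2}$, this gives $0<k_l\le C$ and $k_1\ge c_0>0$, with constants independent of $r$ and $\xi$. For small $r$ it follows that $\mathcal G'\le-c_0/2$ on $[0,r^{s_1}]$.

If $\xi=0$, then $\mathcal G(r^s)=\Phi(0,\frac12)+O(r^s)>0$. If $|\xi|=r^{-1/2}$, then $\mathcal G(r^s)\le Ce^{-1/(2r)}-c_0r^s/2<0$. The intermediate value theorem provides $\xi$. □

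We fix $r$ and $\xi$ as in the lemma.

### 5.2 The Lavrentiev gap.

Let $\chi\ge0$ be continuous, supported in $\{|z|\le1\}$, with integral one. Put

$$\chi_i(z)=\chi\big(r^{-i(1+a)}\cdot(z-z_i)\big),\qquad \chi_j'(z)=\chi\big(r^{-j(1+a)}\cdot(z-z_j')\big).$$

Denote their supports by $O_i$ and $O_j'$. Their integrals are $r^{iD_a}$ and $r^{jD_a}$.

For large $n$, the sets $O_n,O_n',O_{n+1},O'_{n+1},\dots$ lie in $U$ and occupy disjoint time intervals, in this order. Define the continuous weights

$$b=\sum_{i\ge n}r^{i\epsilon/2}\chi_i,\qquad \alpha=\Big(\sum_{j\ge n}r^{j\epsilon/2}\chi_j'\Big)^m .$$

The constants below do not depend on $n$. For $i<n$, redefine $O_i=\{z_i\}$. Since $\Phi$ is smooth and homogeneous, and $2\epsilon<a$, we have

$$\Phi(z'-z)=r^{-iN}\Big(k_{j-i}+O\big(r^{2\epsilon\max(i,n)}\big)\Big)\qquad\text{for }z\in O_i,\ z'\in O'_j,\ j\ge\max(i,n). \tag{20}$$

Put $\mu_i=(-1)^ir^{i(N-s)}$ and $\mu'_j=(-1)^jr^{js}$. The equality $\mathcal G(r^s)=0$ gives

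$$\sum_{i\le j}\mu_ir^{-iN}k_{j-i}=0\quad\text{for all }j,\qquad\quad\sum_{j\ge i}\mu_j'k_{j-i}=0\quad\text{for all }i. \tag{21}$$

The target is

$$y_d=-\vartheta(t)\sum_{i<n}\mu_i\Phi(\cdot-z_i),$$

where $\vartheta$ is smooth, vanishes for $t\le-r^{2n-2}/2$, and equals one for $t\ge-r^{2n}$. On the support of $\vartheta$ the series converges with all its derivatives. Hence $y_d$ is smooth.

a) *An unbounded control of small cost.* Let $u^\sharp=\mu_ir^{-iD_a-i\epsilon/2}$ on $O_i$ for $i\ge n$, and $u^\sharp=0$ elsewhere. Then $bu^\sharp$ has mass $\mu_i$ on $O_i$, and $\|u^\sharp\|_{q,O_i}\le Cr^{i\epsilon/2}$.

By (20), (21) and the inequality $s>2\epsilon$, we have on $O_j'$

$$|y_{u^\sharp}-y_d|\le C+C\sum_{i\le j}r^{-is+2\epsilon\max(i,n)}\le Cr^{j(2\epsilon-s)} .$$

Thus $\|y_{u^\sharp}-y_d\|_{m,O'_j}\le Cr^{j\epsilon}$. It follows that $J_0(u^\sharp)\to0$ as $n\to\infty$.

b) *Regular controls have a large cost.* Put

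$$\psi=\sum_{j\ge n}\mu_j'r^{-jD_a}\chi_j'\in L^1(Z),\qquad p^\sharp=S^*(\psi,0,0).$$

The choice of $s$ gives $\|\alpha^{-1/m}\psi\|_{m'}\le Cr^{n\epsilon/2}$, where the quotient is taken to be zero on $\{\alpha=0\}$.

By (20) and (21), we have $|p^\sharp|\le C(1+r^{i(s-N+2\epsilon)})$ on $O_i$ for $i\ge n$. Hence $\|p^\sharp\|_{q',O_i}\le C$ and $\|bp^\sharp\|_{q'}\le Cr^{n\epsilon/2}$.

There are exactly $l$ pairs $i<n\le j$ with $j-i=l$. Therefore (20) gives

$$\int_Z\psi y_d=-\sum_{l\ge1}l\,k_l(-r^s)^l+O(r^{2\epsilon n})=-r^s\mathcal G'(r^s)+O(r^{2\epsilon n}).$$

For large $n$ this is bounded from below by a positive constant.

Let $u\in L^\tau(Z)$ with $\tau>D/\nu$. By Hölder's inequality, $S(b|u|,0,0)$ is bounded. Fubini's theorem then gives $\int_Z\psi y_u=\int_Zbp^\sharp u$. Consequently

$$\int_Z\psi y_d=\int_Zbp^\sharp u-\int_Z\psi(y_u-y_d)\le Cr^{n\epsilon/2}\big(\|u\|_q+\|\alpha^{1/m}(y_u-y_d)\|_m\big).$$

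Hence $\inf_{L^\tau}J_0\to\infty$ as $n\to\infty$, uniformly in $\tau$. This proves the existence of the gap.

c) *Extremals.* Equip $X=\{u\in L^q(Z)\mid\alpha^{1/m}y_u\in L^m(Z)\}$ with the graph norm. It is a reflexive Banach space, on which $J_0$ is continuous, convex and coercive. Let $X_0$ be the closure of $L^\infty(Z)$ in $X$.

Because of the gap, $u^\sharp\notin X_0$. The closed affine spaces $\theta u^\sharp+X_0$, $\theta\in\mathbb R$, are therefore pairwise disjoint. The functional $J_0$ has a minimizer on each of them. At such a minimizer its derivative vanishes in every bounded direction. By Fubini's theorem, this is (6). Part a) of the theorem is proved.

### 5.3 Weights bounded from below.

For $\theta>0$, let $\mathcal C_\theta$ be the space of continuous functions on $\mathbb R^{d+1}\setminus\{0\}$ such that $\zeta(r\cdot z)=-r^{-\theta}\zeta(z)$. Its norm is $\sup|z|^\theta|\zeta(z)|$. Let $\Phi^*(z)=\Phi(-z)$.

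For $0<\theta<N$ and $z\neq0$, the integral $\int|z-z'|^{-N}|z'|^{-\theta-\nu}dz'$ converges. Hence convolution with $\Phi$ or $\Phi^*$ maps $\mathcal C_{\theta+\nu}$ into $\mathcal C_\theta$. These maps are compact, by the continuity of translations in $L^1_{loc}$ and Ascoli's theorem on $\{r\le|z|\le1\}$.

Let $\phi_0\in\mathcal C_{s_1+\nu}$ be generated, through the scaling relation, by a nonnegative bump of mass $1$ at $z_0$. Let $\phi_0^*\in\mathcal C_{s_2+\nu}$ be generated by a nonpositive bump of mass $-1$ at $z_0'$. As the two bumps shrink, Lemma 5.1 gives

$$\Phi*\phi_0\to\mathcal G(r^{s_1})<0\ \text{ on the bump at }z_0',\qquad \Phi^**\phi_0^*\to-\mathcal G(r^{N-s_2})<0\ \text{ on the bump at }z_0 .$$

Fix the bumps so small that these strict signs hold on their supports. For small $\delta>0$, Schauder's theorem gives a solution $(y,p)\in\mathcal C_{s_1}\times\mathcal C_{s_2}$ of

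$$y=\Phi*\phi,\quad\phi=\phi_0-\delta p^{\langle q'-1\rangle},\qquad\quad p=\Phi^**\phi^*,\quad\phi^*=\phi_0^*+\delta y^{\langle m-1\rangle},$$

at distance $O(\delta)$ from $(\Phi*\phi_0,\Phi^**\phi_0^*)$. The signs persist for small $\delta$. On $U$, define

$$b^{q'}=\delta-\frac{\phi_0}{p^{\langle q'-1\rangle}},\qquad\alpha=\delta+\frac{\phi_0^*}{y^{\langle m-1\rangle}},$$

where each quotient is zero outside the support of its numerator. These expressions are invariant under $z\mapsto r\cdot z$, so they lie between positive constants. Put $\alpha=b=1$ on $Z\setminus U$.

The control $u=1_U\phi/b$ is unbounded. On $U$ it satisfies $u^{\langle q-1\rangle}+bp=0$, and there $\phi^*=\alpha y^{\langle m-1\rangle}$. Put

$$y_d=y_u-1_Uy,\qquad \tilde p=S^*(1_U\phi^*,0,0),\qquad c=b\,(1_Up-\tilde p).$$

The functions $y_d$ and $c$ are bounded. Indeed, $\mathcal N-\Phi$ is bounded on $U\times U$, the sources $\phi,\phi^*$ are integrable on $U$, and their parts outside $U$ have bounded potentials. Moreover $y_u$ and $\tilde p$ are bounded away from the origin. The cost $J_0(u)$ is finite, because $|u|^q+|y|^m\le C|z|^{-s_1m}$ on $U$ and $s_1m<D$.

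By construction, $\alpha(y_u-y_d)^{\langle m-1\rangle}=1_U\phi^*$ and $u^{\langle q-1\rangle}+c+b\tilde p=0$ on $Z$. The derivative of $J_0$ at $u$ in a direction $\zeta$ is therefore

$$\int_U\phi^*y_\zeta-\int_Zb\tilde p\,\zeta .$$

By Fubini's theorem it vanishes for bounded $\zeta$. It also vanishes for $\zeta=u$, since $|\phi^*|\,S(b|u|,0,0)\le C|z|^{-s_1-s_2-\nu}$ is integrable on $U$. Strict convexity now gives $J_0(\zeta)>J_0(u)$ for every bounded $\zeta$. Hence the minimizer of $J_0$ is unbounded. □

## References

[1] H. Amann, P. Quittner, Optimal Control Problems with Final Observation Governed by Explosive Parabolic Equations, SIAM J. Control Optim., Vol. 44 (2005), p. 1215-1238.

[2] H. Brezis, L. Nirenberg, Characterizations of the Ranges of Some Nonlinear Operators and Applications to Boundary Value Problems, Ann. Scuola Norm. Sup. Pisa, Vol. 5 (1978), p. 225-326.

[3] E. Casas, D. Wachsmuth, A Note on Existence of Solutions to Control Problems of Semilinear Partial Differential Equations, SIAM J. Control Optim., Vol. 61 (2023), p. 1095-1112.

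[4] F. H. Clarke, R. B. Vinter, Regularity Properties of Solutions to the Basic Problem in the Calculus of Variations, Trans. Amer. Math. Soc., Vol. 289 (1985), p. 73-98.

[5] D. Daners, Heat Kernel Estimates for Operators with Boundary Conditions, Math. Nachr., Vol. 217 (2000), p. 13-41.

[6] E. De Giorgi, Un Esempio di Estremali Discontinue per un Problema Variazionale di Tipo Ellittico, Boll. Un. Mat. Ital. (4), Vol. 1 (1968), p. 135-137.

[7] I. Ekeland, On the Variational Principle, J. Math. Anal. Appl., Vol. 47 (1974), p. 324-353.

[8] B. Gidas, J. Spruck, A Priori Bounds for Positive Solutions of Nonlinear Elliptic Equations, Comm. Partial Differential Equations, Vol. 6 (1981), p. 883-901.

[9] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, "Linear and Quasilinear Equations of Parabolic Type", Amer. Math. Soc., Providence, 1968.

[10] J. L. Lions, "Contrôle des Systèmes Distribués Singuliers", Gauthier-Villars, Paris, 1983.

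[11] A. C. Ponce, N. Wilmet, Optimal Control of Nonlinear Elliptic Problems with Sparsity, SIAM J. Control Optim., Vol. 56 (2018), p. 2513-2535.

[12] J. P. Raymond, H. Zidani, Hamiltonian Pontryagin's Principles for Control Problems Governed by Semilinear Parabolic Equations, Appl. Math. Optim., Vol. 39 (1999), p. 143-177.

[13] F. Tomi, Über elliptische Differentialgleichungen 4. Ordnung mit einer starken Nichtlinearität, Nachr. Akad. Wiss. Göttingen, Math.-Phys. Kl. II (1976), p. 33-42.

[14] V. V. Zhikov, On Lavrentiev's Phenomenon, Russian J. Math. Phys., Vol. 3 (1995), p. 249-269.
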